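# Monotonicity of Sample Values in Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decision-theoretic sampling of a Hidden Markov Random Field (HMRF), the *value* of a sample is the probability that the *Most Probable Explanation* (MPE) of its output is exactly the hidden field. We ask whether stronger spatial correlation always raises this value. Two effects compete: the field becomes easier to guess, but observing it brings a smaller gain. This article contributes: i) a correlation inequality, stating that a binary ferromagnet is more aligned when conditioned on being correctly restored, ii) a proof that, on any graph and with symmetric sensors, every sample value is non-decreasing in every coupling, while the conditional entropies of all Rényi orders are non-increasing, and iii) a converse: for Potts fields read by a fixed sensor which distinguishes the states, the value is always monotone if and only if there are two states and the sensor is symmetric. Adaptive sampling also breaks monotonicity.

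## 1 INTRODUCTION

Peyrard, Sabbadin and Farrokh Niaz [14] proposed to choose the observed sites of a HMRF so as to maximise the probability of restoring the whole field, and studied the complexity of this choice for a given model. In practice the couplings of the model are seldom known precisely. A planner may then use the weakest plausible couplings, expecting a smoother map to be easier to restore. Is this safe? In other words, is the value of a sample monotone in the couplings? When nothing is observed, this follows at once from the definition, and the analogue for entropy follows from the Griffiths inequalities [7, 9]. With observations, the posterior has biases of both signs, to which these inequalities do not apply. To our knowledge, the question has not been considered before.

We show that the answer is yes for all binary ferromagnets with symmetric sensors, on any graph, at any temperature, and for the entropy criterion as well as for MPE. After describing the model (Section 2), we prove a correlation inequality, deduce monotonicity and apply it to robust sampling (Section 3). We then show that the MPE result fails for every asymmetric sensor, for every number of states above two, and for adaptive sampling (Section 4). Earlier work is discussed in Section 5.

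## 2 SAMPLING IN FERROMAGNETIC HMRF

### 2.1 Ferromagnets and symmetric sensors

Let $V$ be a finite set of sites. For $A\subseteq V$ and $x\in\{0,1\}^V$, put $I_A(x)=\prod_{i\in A}x_i$. For $A\neq\emptyset$, let $C_A(x)=I_A(x)+I_A(\mathbf 1-x)$, the indicator that $x$ is constant on $A$.

**Definition 1 (Ferromagnet)** *A ferromagnet is a distribution $P(x)=w(x)/Z$ on $\{0,1\}^V$ with*

$$w(x)=\exp\sum_{\emptyset\ne c\subseteq V}\big(J_c\,C_c(x)+h_c\,I_c(x)\big),\tag{1}$$

*where all couplings $J_c$ and all biases $h_c$ are non-negative.*

Couplings on pairs and biases on singletons give the Ising model on an arbitrary graph. Larger sets give the higher-order smoothness potentials of [10].

A *sample* is a set $\sigma\subseteq V$. Each $i\in\sigma$ yields a reading $Y_i$, drawn from a *sensor* $Q_i(\cdot|X_i)$ with finitely many outputs. Readings are independent given $X$. For a binary-input sensor $Q$ and $r\in[0,\infty]$, let $q_a(r)$ be the probability, under input $a$, that the likelihood ratio $Q(Y|1)/Q(Y|0)$ equals $r$.

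**Definition 2 (Symmetric sensor)** *$Q$ is symmetric if $q_1(r)=q_0(1/r)$ for all $r\in[0,\infty]$.*

Examples are exact readings, erasures, and *flip sensors*, which report the wrong bit with probability $\epsilon\le 1/2$. A sensor whose only errors are false negatives is not symmetric, unless it is exact or useless.

### 2.2 Sample values

**Definition 3 (MPE value and conditional entropies)** *For $\alpha\in(0,\infty)\setminus\{1\}$, let*

$$U(\sigma)=\sum_{y_\sigma}\max_xP(x,y_\sigma),\qquad U_\alpha(\sigma)=\sum_{y_\sigma}\Big(\sum_xP(x,y_\sigma)^\alpha\Big)^{1/\alpha},$$

*and $H_\alpha(\sigma)=\frac{\alpha}{1-\alpha}\log U_\alpha(\sigma)$.*

$U$ is the criterion of [14], without the sampling cost, which does not depend on $(J,h)$. $H_\alpha$ is Arimoto's conditional Rényi entropy [2]. Its limits $H_1$ and $H_\infty$ are the Shannon entropy $H(X|Y_\sigma)$ and $-\log U(\sigma)$ [5].

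The two competing effects appear in the factorisation

$$U(\sigma)=U(\emptyset)\times\sum_{y_\sigma}\max_x\,P(y_\sigma|x)\frac{w(x)}{w(\mathbf 1)}.$$

Raising a parameter can only lower the ratios $w(x)/w(\mathbf 1)$. So the first factor, $w(\mathbf 1)/Z$, goes up, and the second, the gain due to sampling, goes down.

## 3 MONOTONICITY IN BINARY FIELDS

### 3.1 A two-temperature distribution

We first consider a ferromagnet in which a set $O\subseteq V$ is read exactly. Write $x=(y,z)$ with $y=x_O$. Fix $\alpha\in(0,\infty)\setminus\{1\}$ and let $s=\operatorname{sign}(\alpha-1)$. Expectations under a distribution $\nu$ are written $\nu[\cdot]$.

**Definition 4 (Two-temperature distribution)** *With $S(y)=\sum_zw(y,z)^\alpha$ and $N=\sum_yS(y)^{1/\alpha}$, let*

$$\mu(y,z)=\frac{S(y)^{1/\alpha}}{N}\cdot\frac{w(y,z)^\alpha}{S(y)}.\tag{2}$$

Thus $U_\alpha=N/Z$. As $\alpha\to\infty$, $\mu$ tends to the law of $X$ given that the MPE restoration is correct, ties being broken uniformly.

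**Proposition 1 (Derivatives)** *If $w$ is replaced by $we^{tT}$ for some function $T(x)$, then for every function $F(x)$,*

$$\frac{d}{dt}\log U_\alpha=\mu[T]-P[T],\tag{3}$$

$$\frac{d}{dt}\mu[F]=\operatorname{Cov}_\mu(F,T)+(\alpha-1)\,\mu\big[\operatorname{Cov}_\mu(F,T\,|\,y)\big].\tag{4}$$

**Proof:** The derivatives of $\log S(y)$, $\log N$ and $\log Z$ are $\alpha\mu[T|y]$, $\mu[T]$ and $P[T]$. This gives (3), and also

$$\frac d{dt}\log\mu(x)=\big(T-\mu[T]\big)+(\alpha-1)\big(T-\mu[T|y]\big).$$

Multiplying by $F(x)\mu(x)$ and summing gives (4). □

A positive function $\nu$ on $\{0,1\}^V$ is *log-supermodular* if $\nu(x\vee x')\nu(x\wedge x')\ge\nu(x)\nu(x')$. This property is kept by taking positive powers and by fixing coordinates. The weight (1) has it, since $I_c$ and $C_c$ are supermodular. We use three classical facts about a log-supermodular distribution [6, 8], where "increasing" is meant in the weak sense:

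- **(F1)** Increasing functions have non-negative covariance (the FKG inequality).
- **(F2)** Its marginals are log-supermodular.
- **(F3)** The conditional expectation of an increasing function, given some coordinates, is increasing in these coordinates.

To *pin* a set $B$ is to substitute $x_B=\mathbf 1$ in (1). A coupling on a set $c$ which meets $B$ then becomes a bias on $c\setminus B$, or a constant. So we obtain a ferromagnet on $V\setminus B$, with observed set $O\setminus B$. Let $P^B$ and $\mu^B$ be its two distributions, extended by $x_B=\mathbf 1$. Clearly $P^B=P(\cdot\,|I_B=1)$. For $\mu$, pinning and conditioning differ, but in a known direction.

**Proposition 2 (Conditioning versus pinning)** *For every increasing $F$,*

$$s\big(\mu[F\,|\,I_B=1]-\mu^B[F]\big)\ge0.$$

**Proof:** Only those $y$ which equal $1$ on $B\cap O$ matter. For them, let $p(y)=\mu[I_B|y]>0$. It is increasing by (F3), applied to $w^\alpha$.

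Under both $\mu(\cdot|I_B=1)$ and $\mu^B$, the law of $z$ given $y$ is proportional to $w^\alpha I_B$. So $F$ has the same conditional mean $\bar F(y)$ under both, and $\bar F$ is increasing by (F3). The two laws of $y$ are proportional to $S^{1/\alpha}p$ and $(Sp)^{1/\alpha}$ respectively. Hence

$$\mu[F\,|\,I_B=1]=\frac{\mu^B[\bar F\,p^{1-1/\alpha}]}{\mu^B[p^{1-1/\alpha}]}.$$

Now $Sp$ is a marginal of the pinned weight raised to the power $\alpha$. By (F2), the law of $y$ under $\mu^B$ is therefore log-supermodular. As $s\,p^{1-1/\alpha}$ is increasing, (F1) gives the result. □

### 3.2 The correlation inequality

By (3), we need to compare $\mu$ with $P$. We use a double induction on sites and biases, a scheme which Ding, Song and Sun [4] used for a different inequality.

**Proposition 3 (Correlation inequality)** *For every ferromagnet, every observed set $O$ and every non-empty $A\subseteq V$,*

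$$s\big(\mu[I_A]-P[I_A]\big)\ge0\qquad\text{and}\qquad s\big(\mu[C_A]-P[C_A]\big)\ge0.$$

**Proof:** We prove the first inequality for all $O$ and $A$, by induction on $|V|$ and, for fixed $|V|$, on the number of non-zero biases. It is trivial for $A=\emptyset$, which covers $V=\emptyset$.

*Case 1: all biases vanish.* Then $\mu$ and $P$ are invariant under $x\mapsto\mathbf 1-x$. For $i\in A$, this gives

$$\mu[I_A]=\tfrac12\mu[I_A\,|\,x_i=1],\qquad P[I_A]=\tfrac12P^{\{i\}}[I_A].$$

Proposition 2 gives $s(\mu[I_A|x_i=1]-\mu^{\{i\}}[I_A])\ge0$. The induction hypothesis on $V\setminus\{i\}$ gives $s(\mu^{\{i\}}[I_A]-P^{\{i\}}[I_A])\ge0$. Adding the two settles this case.

*Case 2: $h_B>0$ for some $B$.* Replace this bias by a variable $t\in[0,h_B]$, and put

$$f_A(t)=\mu[I_A],\quad g_A(t)=P[I_A],\quad f^*=\mu^B[I_A],\quad g^*=P^B[I_A].$$

Define $f_B$ and $g_B$ likewise. The numbers $f^*$ and $g^*$ do not depend on $t$. The model at $t=0$ has fewer non-zero biases, and the pinned model has fewer sites. So, by induction,

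$$s\big(f_A(0)-g_A(0)\big)\ge0,\quad s\big(f_B(0)-g_B(0)\big)\ge0,\quad s(f^*-g^*)\ge0.\tag{5}$$

Apply (4) with $F=I_A$ and $T=I_B$. The conditional covariance is non-negative by (F1). The other term equals $f_B\,(\mu[I_A|I_B=1]-f_A)$, which Proposition 2 compares with $f_B(f^*-f_A)$. Differentiating $g_A$ directly, we obtain

$$s f_A'\ge s f_B\,(f^*-f_A),\qquad g_A'=g_B\,(g^*-g_A).\tag{6}$$

With $B$ in place of $A$, these relations read $sf_B'\ge sf_B(1-f_B)$ and $g_B'=g_B(1-g_B)$. Since $0<f_B,g_B<1$, the function

$$s\Big(\log\frac{f_B}{1-f_B}-\log\frac{g_B}{1-g_B}\Big)$$

is non-decreasing. By (5), $s(f_B-g_B)\ge0$ for all $t$.

Finally, let $\delta=s(f_A-g_A)$. By (F1), $g^*\ge g_A$. So (5) and (6) give

$$\delta'\ \ge\ -f_B\,\delta+f_B\,s(f^*-g^*)+s(f_B-g_B)(g^*-g_A)\ \ge\ -f_B\,\delta.$$

Thus $\delta(t)\exp\int_0^tf_B$ is non-decreasing. As $\delta(0)\ge0$, we get $\delta(h_B)\ge0$, which completes the induction.

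*The second inequality.* Add an observed site $0$, and replace each term $h_cI_c$ by $h_cC_{c\cup\{0\}}$. The new ferromagnet has no biases, so its distributions $\tilde\mu$ and $\tilde P$ are invariant under flipping all sites. Given $x_0=1$ they equal $\mu$ and $P$; for $\tilde\mu$, this holds because site $0$ is observed. Hence $\mu[C_A]=\tilde\mu[C_A]=2\tilde\mu[I_A]$ and $P[C_A]=2\tilde P[I_A]$, and the first inequality applies. □

### 3.3 Monotonicity of sample values

We can now prove the main result.

**Proposition 4 (Monotonicity)** *Consider any ferromagnet with symmetric sensors, which may differ between sites, and any sample $\sigma$. Then $U(\sigma)$ is non-decreasing in every $J_c$ and every $h_c$. More generally, $H_\alpha(\sigma)$ is non-increasing in each of them, for every $\alpha\in(0,\infty]$.*

**Proof:** By passing to limits, it suffices to show that $sU_\alpha$ is non-decreasing for $\alpha\ne1,\infty$.

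Suppose first that all sensors are flip sensors, with error rates $\epsilon_i$. If $\epsilon_i=0$, put $i$ in $O$. Otherwise, regard $Y_i$ as a new site, tied to $i$ by the coupling $\log\frac{1-\epsilon_i}{\epsilon_i}\ge0$, and put this new site in $O$. The joint law is then a ferromagnet which is read exactly on $O$ and has the same $U_\alpha$. The claim follows from (3), with $T=C_c$ or $T=I_c$, and Proposition 3.

For a general symmetric sensor, merge the outputs with equal likelihood ratios, which changes no posterior. For $r>1$, the pair of outputs $\{r,1/r\}$ has the same probability under both inputs. Given this pair, the sensor is a flip sensor with $\epsilon=1/(1+r)$. The output $r=1$ is equivalent to $\epsilon=1/2$. So the sensor amounts to drawing an error rate independently of $X$, announcing it, and using the corresponding flip sensor. Therefore $U_\alpha$ is a convex combination of values for flip sensors, with weights independent of $(J,h)$. □

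The next observation holds for any number of states. Suppose that two sites $u,v$ are read exactly, and let $\pi=P(x_u=x_v)$. Let $U^=$ and $U^{\ne}$ be the values of the sample under the prior conditioned on $x_u=x_v$ and on $x_u\ne x_v$. Then

$$U=\pi\,U^=+(1-\pi)\,U^{\ne},\tag{7}$$

and likewise for $U_\alpha$. Raising $J_{uv}$ strictly increases $\pi$ and changes neither $U^=$ nor $U^{\ne}$. This lets us treat biases of both signs.

**Proposition 5 (Biases of both signs)** *Let sensors be symmetric, and let the biases be carried by single sites, with arbitrary signs. If $0\le J\le J'$ and $|h|\le h'$ componentwise, then $H_\alpha(\sigma;J,h)\ge H_\alpha(\sigma;J',h')$ for all $\alpha\in(0,\infty]$.*

**Proof:** Replace the biases by two new sites $u,v$, read exactly. Tie each $i$, with coupling $|h_i|$, to $u$ if $h_i>0$ and to $v$ if $h_i<0$. Given $(x_u,x_v)=(1,1)$, the model is $(J,|h|)$. Given $(1,0)$, it is $(J,h)$. The other two cases are their flipped images, and have the same values since the sensors are symmetric. By Proposition 4, $sU_\alpha$ is non-decreasing in $J_{uv}$. So (7) gives $sU_\alpha(\sigma;J,|h|)\ge sU_\alpha(\sigma;J,h)$. Apply Proposition 4 again to reach $(J',h')$, and take limits for $\alpha=1,\infty$. □

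### 3.4 Robust sample optimisation

The problem of [14] is to maximise $U(\sigma)-\gamma(\sigma)$ over $\sigma\subseteq W$, $|\sigma|\le K$, where $W$ is the set of accessible sites and $\gamma$ is a cost. When the parameters are only known to lie in intervals, a *robust* sample is one which maximises the worst case of this objective.

**Proposition 6 (Robust sampling)** *Consider ferromagnets with symmetric sensors.*

*i) The robust samples are exactly the optimal samples of the model in which every parameter takes its lowest value.*

*ii) The MPE rule computed for $(J,h)$, with uniform tie-breaking, succeeds with probability at least $U(\sigma;J,h)$ whenever the true parameters are $(J,h')$ with $h'\ge h$.*

**Proof:** By Proposition 4, the lowest values are a worst case for every $\sigma$. This gives i).

For ii), let $\mathcal S$ be the event that the rule succeeds. For flip sensors, letting $\alpha\to\infty$ in Proposition 3 gives $P[1_{\mathcal S}I_A]\ge P(\mathcal S)P[I_A]$ for all $A\subseteq V$. Averaging over error rates extends this to symmetric sensors. The true prior is proportional to $P\cdot G$, where

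$$G=\prod_c\big(1+(e^{h'_c-h_c}-1)I_c\big)$$

is a non-negative combination of the functions $I_A$. So the true success probability, $P[1_{\mathcal S}G]/P[G]$, is at least $P(\mathcal S)$. □

## 4 LIMITS OF MONOTONICITY

A *Potts field* with $k$ states has $P(x)\propto\exp\sum_{ij}J_{ij}1[x_i=x_j]$, with $J\ge0$. For $k=2$, it is a ferromagnet without biases. Fix a sensor $Q$ on $k$ states. In view of (7), we look for the following object.

**Definition 5 (Reversal)** *A reversal is a Potts field with a sample whose sites are read either exactly or through $Q$, and two exactly read sites $u,v$ such that $U^=<U^{\ne}$.*

### 4.1 Asymmetric sensors

**Proposition 7 (Reversal for asymmetric sensors)** *If $k=2$ and $Q$ is not symmetric, there is a reversal on six sites.*

**Proof:** For $\lambda>0$, let

$$R(\lambda)=\sum_y\min\big(\lambda Q(y|1),\lambda^{-1}Q(y|0)\big),\qquad D(\lambda)=R(\lambda)-R(1/\lambda).$$

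With $\tau=\lambda^2$, we have

$$\lambda R(\lambda)=\sum_rq_1(r)\min(\tau,1/r),\qquad \lambda R(1/\lambda)=\sum_rq_0(r)\min(\tau,r).$$

If $D$ vanished identically, comparing the changes of slope in $\tau$ would give $q_1(r)=q_0(1/r)$ for $0<r<\infty$. The case $r=0$ is automatic, and $r=\infty$ would follow from the total mass. So $Q$ would be symmetric.

Hence $D(\lambda_0)\ne0$ for some $\lambda_0>1$. Also $D(1)=0$, and $D(\lambda)\to0$ as $\lambda\to\infty$, since $0\le R(\lambda)\le\min(\lambda,1/\lambda)$. Choose $\lambda_1>\lambda_0$ with $|D(\lambda_1)|<|D(\lambda_0)|$.

For $1\le a<b$, consider a path $u'-i-u$ with $J_{u'i}=\log(ab)$ and $J_{iu}=\log(b/a)$. Read its ends exactly, and $i$ through $Q$. Up to a common factor, $x_i=1$ and $x_i=0$ have weights $\lambda$ and $1/\lambda$, where $\lambda=b,\ a,\ 1/a,\ 1/b$ for $(x_{u'},x_u)=(1,1),(1,0),(0,1),(0,0)$ respectively. In each case the weight of incorrect restorations is $R(\lambda)$. So the success probabilities $p_1$ and $p_0$, given $x_u=1$ and $x_u=0$, satisfy

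$$p_1-p_0=\frac{D(a)-D(b)}{a+a^{-1}+b+b^{-1}}.$$

This difference has opposite signs for $(a,b)=(1,\lambda_0)$ and $(a,b)=(\lambda_0,\lambda_1)$. Take these two paths, disjoint, writing $v,p_0',p_1'$ for $u,p_0,p_1$ in the second. Since $x_u$ and $x_v$ are independent and uniform,

$$U^=-U^{\ne}=\tfrac12(p_1-p_0)(p_1'-p_0')<0.\qquad\square$$

In particular, false negatives, which arise in the occurrence maps of [14], are enough to make a stronger coupling harmful on a chain.

### 4.2 Three or more states

The next construction exploits the failure of submodularity for three-terminal cuts, which also underlies the hardness proof of [3].

**Proposition 8 (Reversal for $k\ge3$)** *For every $k\ge3$, there is a reversal on eight sites with exact readings only.*

**Proof:** Sites $1,2,3,u,v$ are read exactly, and sites $a,b,d$ are not sampled. The couplings are $\beta$ times the following weights:

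- $10$ on the edges $a1,\ a2,\ b1,\ b3,\ d2,\ d3$;
- $3$ on $ad$ and $bd$;
- $1$ on $ua$ and $vb$.

Let $E(x)$ be the total weight of the edges whose ends agree, and $\Phi(y)=\max_zE(y,z)$. In any maximiser,

$$x_a\in\{x_1,x_2\},\qquad x_b\in\{x_1,x_3\},\qquad x_d\in\{x_2,x_3\},$$

since correcting a violation gains at least $10$ and loses at most $6$. Under these constraints, the contribution of the heavy edges depends only on $x_1,x_2,x_3$. As $3>1+1$, a maximiser also has as many agreements on $ad$ and $bd$ as the constraints allow.

If $x_1,x_2,x_3$ are not all distinct, this forces $x_a=x_b=x_d$ to be the repeated state. If they are distinct, only one of the two agreements is possible, and the admissible pairs $(x_a,x_b)$ are $(x_2,x_1)$, $(x_2,x_3)$ and $(x_1,x_3)$. The light edges then contribute

$$1[x_u\in\{x_1,x_2\}]+1[x_v\in\{x_1,x_3\}]-1[x_u=x_v=x_1].$$

So, for some functions $\phi$ and $\phi'$,

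$$\Phi=\phi(x_1,x_2,x_3,x_u)+\phi'(x_1,x_2,x_3,x_v)-1[x_1,x_2,x_3\text{ distinct},\ x_u=x_v=x_1].$$

Now $U^=$ and $U^{\ne}$ both have the form $\sum_ye^{\beta\Phi(y)}/\sum_xe^{\beta E(x)}$, with the sums restricted to $x_u=x_v$ and to $x_u\ne x_v$ respectively. At $\beta=0$ both equal $k^{-3}$, and their logarithmic derivatives are the uniform means of $\Phi-E$ over these two events. The means of $E$, $\phi$ and $\phi'$ are the same on both events. The last indicator has positive mean on the first and vanishes on the second. Thus $U^=<U^{\ne}$ for small $\beta>0$. □

### 4.3 Characterisation

One might still hope for monotonicity when all couplings are scaled together. This weaker property holds in exactly the same cases.

**Proposition 9 (Dichotomy)** *Let $k\ge2$, and let the $k$ distributions $Q(\cdot|a)$ be distinct. For Potts fields with sensor $Q$ at every site, the following are equivalent:*

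*(a) for every field and sample, $U(\sigma)$ is non-decreasing in each coupling;*

*(b) for every field and sample, $\beta\mapsto U(\sigma;\beta J)$ is non-decreasing;*

*(c) $k=2$ and $Q$ is symmetric.*

**Proof:** Proposition 4 gives (c)⇒(a), and (a)⇒(b) is clear. Suppose that (c) fails. Proposition 7 or 8 provides a reversal, with couplings $J$. By (7), $U^=(J)<U(J)$. By continuity, there is $\beta_1>1$ with $U^=(\beta_1J)<U(J)$.

Join $u$ to $v$ by $m$ internally disjoint paths of length $L$, with unit couplings, and read all new sites exactly. Given $x_u$ and $x_v$, these sites are independent of the others, so they affect (7) only through $\pi$. At scale $\beta$, taking the $L$-th power of the transfer matrix shows that they multiply $\pi/(1-\pi)$ by

$$\left(\frac{1+(k-1)\theta(\beta)^L}{1-\theta(\beta)^L}\right)^m,\qquad\theta(\beta)=\frac{e^\beta-1}{e^\beta+k-1}.$$

Choose $\theta(1)<\rho<\theta(\beta_1)$ and $m=\lceil\rho^{-L}\rceil$. As $L\to\infty$, this factor tends to $1$ at scale $1$ and to $\infty$ at scale $\beta_1$. The two values tend to $U(J)$ and $U^=(\beta_1J)$. So, for large $L$, the value is strictly smaller at scale $\beta_1$.

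It remains to eliminate the exact readings. Remove each exactly read site from the sample, and attach to it $n$ leaves with coupling $M$, all read through $Q$. The law of the old sites is unchanged. The value cannot increase, since the new readings can be simulated from the exact ones and the old sites must still be restored.

Conversely, one can estimate each removed site from its leaves by maximum likelihood, apply the old MPE rule, and give each leaf the state of its parent. This causes an additional failure only if a leaf differs from its parent or an estimate is wrong. Since the $Q(\cdot|a)$ are distinct, the probability of this tends to $0$ when $M\to\infty$ and then $n\to\infty$. So the strict inequality between the two scales persists for suitable $n$ and $M$, and (b) fails. □

The same dichotomy holds for optimal values. Indeed, a maximum of monotone functions is monotone, and the sample $\sigma$ of a counterexample is optimal when $W=\sigma$, $K=|\sigma|$ and $\gamma=0$.

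### 4.4 Adaptive sampling and product interactions

In *adaptive* sampling, each site is chosen in the light of the previous readings.

**Proposition 10 (Adaptive sampling is not monotone)** *There is a binary Potts field on four sites, with exact sensors and $K=3$, in which raising a coupling lowers the optimal adaptive value.*

**Proof:** Take the path $1-2-3-4$ with couplings $\log2$, so that $Z=54$. Read sites $1$ and $3$, then site $4$ if they agree and site $2$ otherwise. This distinguishes the eight configurations with at most one disagreeing edge. Two of them have weight $8$ and six have weight $4$, so the value is at least $20/27>0.74$.

Now raise $J_{14}$ from $0$ to $\log2$. There are two configurations of weight $16$, twelve of weight $4$ and two of weight $1$, so $Z=82$. Three binary readings lead to at most eight restorations. The value is therefore at most $(32+24)/82=28/41<0.69$. □

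Finally, the Griffiths inequalities allow any interactions $\exp(J\prod_{i\in c}\xi_i)$ with $J\ge0$, where $\xi_i=2x_i-1$. Proposition 4 does not extend to this class. Let $\xi_1,\ \xi_1\xi_2,\ \xi_2\xi_3,\ \xi_3\xi_4$ be independent, each equal to $1$ with probability $2/3$, and impose $\xi_1\xi_3\xi_5=1$. Reading sites $2,4,5$ exactly determines the four independent signs up to a common flip. The success probability is $28/41$ given $\xi_4=1$, and $4/5$ given $\xi_4=-1$. So a positive bias at site $4$ lowers $U$. By continuity, this persists when the constraint is replaced by a large finite interaction.

## 5 CONCLUDING REMARKS, RELATED AND FUTURE WORK

We have determined when stronger spatial correlation is guaranteed to raise the value of a sample. For binary ferromagnets with symmetric sensors it never hurts, so planning with the weakest plausible couplings is safe. With an asymmetric sensor, a third state or an adaptive policy, there is no such general guarantee.

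Work on observation selection [11, 14] and on the performance of MAP restoration in binary chains [1] addresses other questions. The closest results are the inequalities of Griffiths, Kelly and Sherman [7, 9], which cover the empty sample. They also give Proposition 3 when $1/\alpha$ is an integer: $\mu$ then describes $1/\alpha$ copies of the hidden sites, and tying the copies together yields $P$. This argument reaches neither Shannon entropy nor MPE. On trees without biases, a simulation argument suffices, since flipping subtrees at random weakens the couplings. Such an argument also covers adaptive policies, so Proposition 10 rules it out on general graphs.

Distributions of the form (2) are known in physics as partially annealed systems [13]. The Griffiths inequalities on the Nishimori line [12] vary what is, in inference terms, the noise level, whereas we vary the prior. The inequality of [4], whose induction scheme we borrowed, bounds the influence of a boundary on one spin. Failures of monotonicity are known for other properties of ferromagnets, such as phase coexistence [15].

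Our converse concerns the MPE criterion only, and we have not characterised the models in which conditional entropy is monotone. Criteria based on single-site marginals are not treated here. We also do not know whether Proposition 6 ii) extends to couplings, that is, whether a restoration rule tuned to couplings which are too weak always achieves its nominal success probability. If it does, the restoration rule could be chosen, like the sample, from lower bounds alone.
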